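# SHARP STABILITY AND GENERALIZATION RATES FOR PROJECTED PRECONDITIONED GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much a fixed preconditioner can degrade projected gradient descent on smooth, strongly convex, Lipschitz losses. Without preconditioning, stability and the generalization gap are $O(1/n)$ at every iteration. With it, known bounds grow with the preconditioner's condition number. For deterministic updates, we show that the worst case over all preconditioners and iterations is $\Theta(n^{-1/2})$ for stability and $\Theta(n^{-3/4})$ for the expected generalization gap. Both rates are attained by mean estimation on every convex body of dimension at least two. For stochastic updates with normalized step size $h\ge 1/n$, the long-run worst case of both quantities is $\Theta(\sqrt{h/n})$. Finally, we show that the stochastic method can overfit. Halving the step size once, after the run has equilibrated, can produce a generalization gap that does not decrease with $n$. This gap is as large as any estimator with the same training error can have, and iterate averaging prevents it.

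## 1 INTRODUCTION

An algorithm generalizes in expectation if its output depends little on any single training example (Bousquet & Elisseeff, 2002). Smooth strongly convex problems are the best understood case. On them, projected gradient descent and projected SGD are $O(1/n)$-stable, however long they run (Hardt et al., 2016).

A fixed preconditioner $P$ leaves the empirical minimizer unchanged, so one may hope that it preserves this guarantee. The contraction argument, however, loses the factor $\chi^2=\lambda_{\max}(P)/\lambda_{\min}(P)$, and says nothing once $\chi^2\ge n$. Anonymous (2026) split the distance between two neighboring runs into an intrinsic term and several residuals, one of which is due to projection. They showed that $P$ disappears in the limit of many iterations and small steps, and asked for sharper control of the residuals. Their bounds leave open whether a preconditioner can really harm generalization, and by how much.

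In this paper, we answer this question in their constrained setting. The projection residual can be the leading term, and it changes the exponent of $n$. The reason is geometric. A face of the feasible set can convert a displacement along a slow direction of $P$ into one along a fast direction. This conversion is nonexpansive in the algorithm's norm, but may multiply Euclidean distances by $\chi$. Our main contributions are the following.

- For deterministic updates, we prove that every iterate has stability $O(n^{-1/2})$ and generalization gap $O(n^{-3/4})$, whatever the preconditioner and the dimension. Neither exponent can be improved on any convex body of dimension at least two.
- For stochastic updates, we find the exact order of the long-run stability and generalization gap. The classical rate holds uniformly in $P$ exactly when the normalized step size is $O(1/n)$.
- We construct quadratic problems on which a single halving of the step size makes the stochastic method overfit, for arbitrarily large $n$.

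Table 1 summarizes the rates.

| Output | Stability | Generalization gap |
|---|---|---|
| Deterministic, worst iterate | $\Theta(\min\{\chi/n,\ n^{-1/2}\})$ | $\Theta(\min\{\chi/n,\ n^{-3/4}\})$ |
| Deterministic, averaged | $O(1/n)$ | $O(1/n)$ |
| Stochastic, averaged or $t\to\infty$ | $\Theta(\min\{\chi/n,\ \sqrt{h/n}\})$ | $\Theta(\min\{\chi/n,\ \sqrt{h/n}\})$ |
| Stochastic, after one halving, worst $P$ | does not vanish with $n$ | $\Omega(\min\{\kappa h,\ \sqrt h\})$ |

Table 1: Worst-case rates, with $\kappa,\chi,h$ as in (2.2). The first row treats $\kappa$ as fixed, and the third assumes $h\ge1/n$. Contraction gives $O(\chi^2/n)$ in every cell.

Section 2 describes the algorithms. Sections 3 and 4 study their stability, and Section 5 their generalization. Section 6 discusses earlier work. The proofs are in Appendices A to C.

## 2 PROJECTED PRECONDITIONED (STOCHASTIC) GRADIENT DESCENT

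Let $K\subset\mathbb R^d$ be nonempty, compact and convex. For a dataset $S=(z_1,\dots,z_n)$ with $n\ge2$, write $f_i=f(\cdot,z_i)$ and $F=\frac1n\sum_i f_i$.

**A 2.1** (Loss)**.** For every $z$, the function $f(\cdot,z)$ is $C^2$, and $\mu I\preceq\nabla^2f(\cdot,z)\preceq LI$ and $\|\nabla f(\cdot,z)\|\le G$ on $K$.

We do not need Lipschitz Hessians. All our lower bounds use quadratic losses, so that assumption would not improve the rates.

**Algorithms.** The matrix $P\succ0$ and the point $x_0\in K$ do not depend on the data. Let $\Pi_K^{P^{-1}}$ be the projection onto $K$ in the norm $(v^\top P^{-1}v)^{1/2}$. The update is

$$x_{t+1}=\Pi_K^{P^{-1}}(x_t-\gamma_tPg_t),\qquad 0<\gamma_t\le\gamma\le\frac1{L\lambda_{\max}(P)}.\tag{2.1}$$

The deterministic method, P-PGD, uses $g_t=\nabla F(x_t)$. The stochastic method, P-PSGD, uses $g_t=\nabla f_{I_t}(x_t)$, with $I_t$ i.i.d. uniform on $[n]$. Unless stated otherwise, $\gamma_t=\gamma$. The averaged output is $\bar x_T=\sum_{t<T}\gamma_tx_t/\sum_{t<T}\gamma_t$.

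**Parameters.** Our bounds involve three dimensionless quantities:

$$\kappa=\frac L\mu,\qquad \chi=\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}},\qquad h=\gamma\mu\lambda_{\max}(P)\le\frac1\kappa.\tag{2.2}$$

**Notations.** A neighboring dataset $\widetilde S$ differs from $S$ in one example. Its iterates $\widetilde x_t$ use the same indices, and $\Delta_t=x_t-\widetilde x_t$. In statistical statements, $S$ is i.i.d., the loss is measurable with $\mathbb E|f(x_0,z)|<\infty$, and

$$\mathcal R(x)=\mathbb E_zf(x,z),\qquad \operatorname{gen}(x)=\mathbb E[\mathcal R(x)-F(x)].$$

If $\mathbb E\|\Delta_t\|\le\beta$ for all neighboring datasets, then $|\operatorname{gen}(x_t)|\le G\beta$ (Hardt et al., 2016). An *objective* is any mixture of losses, such as $F$ or $\mathcal R$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

## 3 DETERMINISTIC PROJECTED PGD

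### 3.1 Upper bounds: dissipation and regularity in time

Strong convexity dissipates the distance between two runs at a rate given by its Euclidean norm. This controls time averages independently of $P$. To pass to a single iterate, we use the fact that a trajectory cannot move far during a small fraction of its elapsed time.

**Proposition 3.1** (Regularity in time)**.** *Under A 2.1, the iterates of P-PGD on any objective satisfy*

$$\|x_{t+k}-x_t\|\le\frac G\mu\sqrt{\frac k{t+1}}\qquad(t,k\ge0).$$

**Proposition 3.2** (Square-root sensitivity)**.** *Assume A 2.1. Let $x_t,\widetilde x_t$ be the iterates of P-PGD, started at $x_0$, on two possibly random objectives $\Phi,\widetilde\Phi$. Suppose that $\mathbb E\|\nabla\Phi(\widetilde x_t)-\nabla\widetilde\Phi(\widetilde x_t)\|^2\le G^2\varepsilon^2$ for all $t$, where $0<\varepsilon\le1$. Then, for all $T\ge1$ and $t\ge0$,*

$$\frac1T\sum_{s<T}\mathbb E\|\Delta_s\|^2\le28\,\frac{G^2\varepsilon^2}{\mu^2},\qquad(\mathbb E\|\Delta_t\|^2)^{1/2}\le\frac G\mu\min\{6\chi\varepsilon,\ 10\sqrt\varepsilon\}.\tag{3.1}$$

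Both are proved in Appendix A.2. Taking $\varepsilon=2/n$ gives the following.

**Theorem 3.3** (Deterministic stability)**.** *Under A 2.1, for every $P$ and all neighboring datasets, P-PGD satisfies*

$$\sup_t\|\Delta_t\|\le\frac G\mu\min\Big\{\frac{12\chi}n,\ \frac{15}{\sqrt n}\Big\},\qquad\sup_T\frac1T\sum_{t<T}\|\Delta_t\|\le\frac{11G}{\mu n}.$$

### 3.2 Lower bound on every convex body

By *mean estimation on $K$* we mean the following problem. The set $K$ has dimension $d\ge2$ and inradius $r>0$, the loss is $\frac12\|x-z\|^2$, and the data lie within distance $3r$ of $K$. Then A 2.1 holds with $\mu=L=1$ and $G=\operatorname{diam}(K)+3r$.

**Theorem 3.4** (Sharpness of deterministic stability)**.** *Consider mean estimation on any such $K$, and let $h\in(0,1]$ and $n,\chi\ge C$. There are $P,\gamma$ with these parameters, a point $x_0$, a time $T$ and neighboring datasets for which*

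$$\|\Delta_T\|\ge c\,r\min\{\chi/n,\ n^{-1/2}\}.$$

See Appendix A.3 for the proof. In the decomposition of Anonymous (2026, Proposition 4.3), this example has no replacement drift and no Hessian drift, and its intrinsic term is at most $2G/(\mu n)$. The projection drift therefore dominates by a factor of order $\min\{\chi,\sqrt n\}$, even when $K$ is a disc.

## 4 STOCHASTIC PROJECTED PGD

With stochastic gradients, the effect of projection persists as $t\to\infty$.

**Theorem 4.1** (Averaged and long-run stability)**.** *Under A 2.1, for every $P$, every schedule in (2.1) and every $T\ge1$, P-PSGD satisfies*

$$\frac{\sum_{t<T}\gamma_t\,\mathbb E\|\Delta_t\|}{\sum_{t<T}\gamma_t}\le\frac G\mu\min\Big\{\frac{4\chi}n,\ \frac8n+7\sqrt{\frac hn}\Big\}.\tag{4.1}$$

*The same bound holds for the stability of $\bar x_T$ and, at constant step size, for $\lim_t\mathbb E\|\Delta_t\|$.*

**Theorem 4.2** (Sharpness in the long run)**.** *Let $1/n\le h\le1$ and $\chi\ge1$. There is a problem satisfying A 2.1 with $L=\mu$, together with $P,\gamma$ having these parameters, neighboring datasets and a data distribution, for which P-PSGD satisfies*

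$$\lim_t\mathbb E\|\Delta_t\|\ge c\frac G\mu\min\Big\{\frac\chi n,\sqrt{\frac hn}\Big\},\qquad\lim_t\operatorname{gen}(x_t)\ge c\frac{G^2}\mu\min\Big\{\frac\chi n,\sqrt{\frac hn}\Big\}.$$

*Both bounds also hold for $\bar x_T$ as $T\to\infty$.*

The proofs are in Appendix B. In units of $G/\mu$, the long-run bound of Anonymous (2026, Eq. (D.8)) has order $\min\{\chi^2/n,\ 1/n+\chi\sqrt h\}$. Theorem 4.1 improves both entries.

## 5 GENERALIZATION AND EXCESS RISK

**Deterministic updates.** Theorem 3.3 bounds the generalization gap by $O(n^{-1/2})$, and by Theorem 3.4 uniform parameter stability cannot give more. The true rate is faster. To obtain it, we replace blocks of examples by the population risk and apply Proposition 3.2 at every block size.

**Theorem 5.1** (Deterministic generalization)**.** *Under A 2.1, for every $P$ and $t$, P-PGD satisfies*

$$|\operatorname{gen}(x_t)|\le\frac{G^2}\mu\min\Big\{\frac{12\chi}n,\ \frac{10}{n^{3/4}}+\frac{250(\kappa-1)\lceil\log_2n\rceil}n\Big\}.$$

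**Theorem 5.2** (Sharpness of the exponent $3/4$)**.** *In the setting of Theorem 3.4, there are $P,\gamma$ with the prescribed parameters, a point $x_0$, a time $T$ and a two-point data distribution for which*

$$\operatorname{gen}(x_T)\ge c\,r^2\min\{\chi/n,\ n^{-3/4}\}.$$

See Appendices A.4 and A.5. The coefficient of $n^{-3/4}$ in Theorem 5.1 involves neither condition number.

**Stochastic updates.** Proposition 3.1 rules out abrupt changes late in a deterministic run. In a stochastic run, lowering the step size changes the noise level abruptly, and the consequences can be severe.

**Theorem 5.3** (Overfitting after a step-size drop)**.** *Let $\mu,G>0$, $\kappa\ge4$, $0<h\le1/\kappa$ and $n\ge C/h^2$. There are a polytope $K$, a distribution over quadratic losses satisfying A 2.1, a diagonal $P$, a step size with $\gamma\mu\lambda_{\max}(P)=h$, and integers $T_0,k$ with the following property.*

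*For any $x_0\in K$ and any $T\ge T_0$, run P-PSGD with $\gamma_t=\gamma$ for $t<T$ and $\gamma_t=\gamma/2$ for $t\ge T$. If $\tau$ is independent and uniform on $\{T,\dots,T+k-1\}$, then*

$$\mathbb E\big[F(x_\tau)-\min_KF\big]\le C\frac{G^2}\mu h,\qquad\operatorname{gen}(x_\tau)\ge c\frac{G^2}\mu\min\{\kappa h,\sqrt h\}.\tag{5.1}$$

*The lower bound also holds for the excess risk $\mathbb E\mathcal R(x_\tau)-\min_K\mathcal R$.*

The proof is in Appendix C. For $\kappa\ge h^{-1/2}$, the excess training loss is $O(h)$ while the excess risk is $\Omega(\sqrt h)$, however large $n$ is. No estimator with this training error can have a gap of larger order (Appendix C.5). In contrast, with $P=I$, contraction bounds the gap by $2G^2/(\mu n)$ under the same schedule. For every $P$, the averaged output still obeys (4.1).

In the construction, very slow coordinates record which examples are in $S$. They are too small to affect the loss. When the step size drops, the change in noise level pushes another coordinate outward. The constraint set then forces a group of faster coordinates to display the recorded dataset at a scale independent of $n$.

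## 6 RELATED WORK

**Stability of preconditioned methods.** The closest work is Anonymous (2026), whose algorithms and constrained setting we use. Their $O(1/n)$ statements treat $P$ as fixed, and are consistent with our lower bounds, in which $\chi$ grows polynomially with $n$. Vary et al. (2026) prove on-average stability bounds for multipass preconditioned SGD that reflect the geometry of the noise. Their squared bounds have the form $n^{-2}+\gamma/n$, as does the square of (4.1), but with coefficients that depend on $P$. Vansover-Hager et al. (2026) show exponential sensitivity to initialization for mirror descent with non-quadratic mirror maps. Here the mirror map is quadratic and every update is a contraction.

**Instability and overfitting in convex optimization.** Attia & Koren (2021) show that acceleration can destroy stability on smooth convex losses. The overfitting results of Amir et al. (2021) for gradient descent, and of Vansover-Hager et al. (2025) for multipass SGD, use nonsmooth losses. The part of our loss that penalizes unseen examples follows the constructions of Shalev-Shwartz et al. (2010) and Feldman (2016). What is new in Theorem 5.3 is the mechanism that drives a contractive method to such a point on strongly convex quadratics.

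**Proof techniques.** The decay of the velocity used in Proposition 3.1 is the discrete form of a classical property of convex gradient flows (Brezis, 1973). The dyadic telescoping in Theorem 5.1 is inspired by Bousquet et al. (2020). Theorem 5.2 uses the score identity from fingerprinting arguments (Dwork et al., 2015). Lemma C.1 follows the moment method of Kingman (1962) for queues.

## 7 CONCLUSION

Under constraints, a fixed preconditioner changes the statistical rates of gradient descent. We found the worst-case rates for deterministic iterates and for the long run of the stochastic method, and showed that a single step-size drop can cause overfitting. Averaging gives guarantees that hold for every preconditioner.

Our lower bounds choose $P$ adversarially, and Theorem 5.3 uses a dimension exponential in $n$. One case remains unresolved: a single finite-time iterate of P-PSGD with a strictly constant step size. Theorem 4.1 controls most iterates and the limit, but we do not know whether the worst iterate has a vanishing gap uniformly in $P$.

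## A PROOFS FOR DETERMINISTIC PROJECTED PGD

### A.1 Generalities

Measuring $x$ in units of $G/\mu$ and losses in units of $G^2/\mu$ preserves $\kappa,\chi,h$. We may thus take $\mu=G=1$ in upper bounds. In lower bounds it suffices to have $\mu=1$ and $G$ an absolute constant.

Set $Q=\gamma\mu P$, $\alpha_t=\gamma_t/\gamma\in(0,1]$ and $|v|^2=v^\top Q^{-1}v$. The update becomes $x_{t+1}=\Pi(x_t-\alpha_tQg_t)$, where $\Pi$ is nonexpansive for $|\cdot|$. The spectrum of $Q$ lies in $[h/\chi^2,h]$, so

$$\sqrt h\,|v|/\chi\le\|v\|\le\sqrt h\,|v|,\qquad|Qv|\le\sqrt h\,\|v\|.\tag{A.1}$$

For an objective $\Phi$ and $x,y\in K$, we have $\nabla\Phi(x)-\nabla\Phi(y)=H(x-y)$ with $H$ symmetric and $I\preceq H\preceq\kappa I$. Since $HQH\preceq hH^2\preceq H$, expanding the square gives, for $\alpha\in(0,1]$,

$$|v-\alpha QHv|^2\le|v|^2-\alpha\|v\|^2.\tag{A.2}$$

Similarly, the bound $|Q(Hv+\xi)|^2\le\frac32v^\top Hv+3h\|\xi\|^2$ gives

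$$|v-\alpha Q(Hv+\xi)|^2\le|v|^2-\alpha\Big(\tfrac12\|v\|^2+2\langle v,\xi\rangle-3h\|\xi\|^2\Big).\tag{A.3}$$

Finally, let $x^+=\Pi(x-Q\nabla\Phi(x))$ and $u\in K$. Convexity, smoothness and the optimality condition of the projection give the standard inequality

$$\Phi(x^+)-\Phi(u)\le\langle\nabla\Phi(x),x^+-u\rangle+\tfrac12|x^+-x|^2\le\tfrac12\big(|x-u|^2-|x^+-u|^2\big).\tag{A.4}$$

Taking $u=x$ shows that $\Phi(x_t)$ is nonincreasing. Summing (A.4) then yields

$$\Phi(x_{t+k})\le\Phi(u)+\frac{|x_t-u|^2}{2k}.\tag{A.5}$$

### A.2 Proofs of Propositions 3.1 and 3.2

**Regularity in time.** Let $v_t=x_{t+1}-x_t$. Apply (A.2) to the points $x_{t+1}$ and $x_t$:

$$|v_{t+1}|^2\le|v_t|^2-\|v_t\|^2.$$

Hence $|v_t|$ is nonincreasing and $\sum_{s\ge t}\|v_s\|^2\le|v_t|^2$. By (A.4) with $u=x$ and strong convexity,

$$(t+1)|v_t|^2\le\sum_{s\le t}|v_s|^2\le2\big(\Phi(x_0)-\min_K\Phi\big)\le\|\nabla\Phi(x_0)\|^2\le1.$$

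Cauchy–Schwarz gives $\|x_{t+k}-x_t\|^2\le k\sum_{s\ge t}\|v_s\|^2\le k/(t+1)$. □

**Time average and the bound in $\chi$.** Apply (A.3) with $v=\Delta_t$ and $\xi=\nabla\Phi(\widetilde x_t)-\nabla\widetilde\Phi(\widetilde x_t)$. Since $-2\langle v,\xi\rangle\le\frac14\|v\|^2+4\|\xi\|^2$ and $h\le1$,

$$\mathbb E|\Delta_{t+1}|^2\le\mathbb E|\Delta_t|^2-\tfrac14\mathbb E\|\Delta_t\|^2+7\varepsilon^2.$$

Summing from $\Delta_0=0$ proves the first part of (3.1). By (A.1), the right side is at most $(1-h/(4\chi^2))\mathbb E|\Delta_t|^2+7\varepsilon^2$. Induction gives $\mathbb E|\Delta_t|^2\le28\chi^2\varepsilon^2/h$, and so $\mathbb E\|\Delta_t\|^2\le28\chi^2\varepsilon^2$.

**The bound without $\chi$.** Let $k=\lceil\varepsilon(t+1)\rceil$. By the first part of (3.1) with $T=t+k$, some $0\le j<k$ satisfies

$$\mathbb E\|\Delta_{t+j}\|^2\le28\varepsilon^2(t+k)/k\le56\varepsilon.$$

As $j\le\varepsilon(t+1)$, each trajectory moves by at most $\sqrt\varepsilon$ between times $t$ and $t+j$. Thus $(\mathbb E\|\Delta_t\|^2)^{1/2}\le(\sqrt{56}+2)\sqrt\varepsilon\le10\sqrt\varepsilon$. □

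These two proofs use the gradient bound of A 2.1 only at $x_0$.

### A.3 Proof of Theorem 3.4

A largest ball inside $K$ touches the boundary of $K$. A supporting hyperplane at the contact point is tangent to the ball. After translating and scaling to $r=1$, there is thus a unit vector $\nu$ with

$$\{x:\|x+\nu\|\le1\}\subseteq K\subseteq\{x:\langle\nu,x\rangle\le0\}.$$

Fix $\delta$ with $\chi^{-2}\le\delta\le10^{-6}$, and set

$$a=4\sqrt\delta,\qquad\theta=240\delta\le\sqrt\delta/4,\qquad\lambda=h/\chi^2\le h\delta.$$

Choose orthonormal vectors $e,e'$ with $\nu=\sqrt{1-a^2}\,e-ae'$. Let $Q$ have eigenvalue $\lambda$ on $e$ and $h$ on $e^\perp$, and let $x_0=-e$. Put $\rho_t=(1-\lambda)^t$, and let $T$ be the last time at which $\rho_T\ge1/2$.

For $|s|\le1$, let $m_s=e+s(e+e')$. A dataset with mean $m_s$ has objective $\Phi_s(x)=\frac12\|x\|^2-\langle m_s,x\rangle$, up to a constant. Write $x_t(s)$ for its iterates and $\varphi(s)=\langle e+e',x_T(s)\rangle$.

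**Lemma A.1.** $\varphi(\theta)-\varphi(0)\ge\sqrt\delta/20$.

*Proof.* **Before contact.** The point $ye+we'$ lies in the inner ball if and only if

$$y^2+2\sqrt{1-a^2}\,y+w^2-2aw\le0.$$

This holds for $(y,w)\in[-1,0]\times[0,a]$, and also at $u=\delta e+\frac12\sqrt\delta\,e'$. For $s\in\{0,\theta\}$, the unprojected iterates have coordinates

$$y_t=1+s-(2+s)\rho_t,\qquad w_t=s\big(1-(1-h)^t\big)\in[0,\theta].$$

They are the true iterates as long as $y_t\le0$. For $s=0$ this holds up to time $T$, so $\varphi(0)\le0$.

For $s=\theta$, let $t_0$ be the last time at which the displayed $y_t$ is nonpositive. Then $y_{t_0}\ge-3\lambda\ge-3\delta$ and $\rho_{t_0}\ge\frac12+\frac\theta6$. Each step decreases $\rho_t$ by at most $\lambda$, so $\rho_T<\frac12+\lambda$. Therefore

$$T-t_0\ge\frac{39\delta}\lambda,\qquad|x_{t_0}(\theta)-u|^2\le\frac{16\delta^2}\lambda+\frac\delta{4h}\le\frac{17\delta^2}\lambda.$$

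**After contact.** We have $\Phi_\theta(u)\le\delta^2/2+\delta/8-\delta\le-3\delta/4$. By (A.5), $\Phi_\theta(x_T(\theta))\le-\delta/2$. Hence the components $y,w$ of $x_T(\theta)$ along $e,e'$ satisfy

$$(1+\theta)y+\theta w\ge\delta/2.$$

The outer half-space gives $y\le aw/\sqrt{1-a^2}$. Since $(1+\theta)a/\sqrt{1-a^2}+\theta\le5\sqrt\delta$, we obtain $w\ge\sqrt\delta/10$. The last display also gives $y\ge-\theta w$. Thus $\varphi(\theta)=y+w\ge\sqrt\delta/20$. □

*Proof of Theorem 3.4.* Let $k=\lceil240n/\chi^2\rceil$ and $\delta=k/(240n)$, which is admissible for $n,\chi\ge C$. Then $\theta=k/n$. Start from $n$ copies of $m_0$ and replace $k$ of them by $m_1$, one at a time. By Lemma A.1, some replacement moves $x_T$ by at least

$$\frac{\sqrt\delta}{20\sqrt2\,k}=\frac1{20\sqrt{480\,kn}}\ge c\min\{\chi/n,\ n^{-1/2}\}.\qquad\square$$

### A.4 Proof of Theorem 5.1

The first entry follows from Theorem 3.3. For the second, fix $t$. For $B\subseteq[n]$, let $x^B$ be the $t$-th iterate on the objective

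$$F^B=\frac1n\Big(\sum_{i\notin B}f_i+|B|\,\mathcal R\Big),$$

and write $x=x^\varnothing=x_t$. Let $D_i=\mathcal R-f_i$. At a fixed point, $D_i$ and $\nabla D_i$ are centered, and $\mathbb E\|\nabla D_i\|^2\le1$. Moreover, $\nabla D_i$ is $(\kappa-1)$-Lipschitz.

For $B'\subseteq B$ we have $F^B-F^{B'}=\frac1n\sum_{i\in B\setminus B'}D_i$. The trajectory on $F^B$ is independent of $(z_i)_{i\in B}$. Proposition 3.2 therefore applies with $\widetilde\Phi=F^B$ and $\varepsilon=\sqrt{|B\setminus B'|}/n$, and gives

$$\mathbb E\|x^B-x^{B'}\|^2\le100\sqrt{|B\setminus B'|}/n.\tag{A.6}$$

Let $J=\lceil\log_2n\rceil$. For $0\le j\le J$, let $\mathcal P_j$ partition $[n]$ into consecutive blocks of length $2^j$, the last possibly shorter. Define

$$U_j=\frac1n\sum_{B\in\mathcal P_j}\sum_{i\in B}\mathbb E\langle\nabla D_i(x^B),x\rangle.$$

**Finest level.** We have $\operatorname{gen}(x)=\frac1n\sum_i\mathbb ED_i(x)$. Expand $D_i$ around $x^{\{i\}}$. By independence, $\mathbb ED_i(x^{\{i\}})=0$ and $\mathbb E\langle\nabla D_i(x^{\{i\}}),x^{\{i\}}\rangle=0$. Bounding the Taylor remainder with (A.6) gives

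$$|\operatorname{gen}(x)-U_0|\le50(\kappa-1)/n.$$

**Intermediate levels.** Let $j<J$, and let $B\in\mathcal P_j$ be contained in $B^+\in\mathcal P_{j+1}$. Set

$$Z_B=\sum_{i\in B}\big(\nabla D_i(x^B)-\nabla D_i(x^{B^+})\big).$$

Given the examples outside $B$, the summands are independent, centered and bounded by $(\kappa-1)\|x^B-x^{B^+}\|$. In particular $\mathbb E\langle Z_B,x^B\rangle=0$. Cauchy–Schwarz and two uses of (A.6) give

$$|\mathbb E\langle Z_B,x\rangle|=|\mathbb E\langle Z_B,x-x^B\rangle|\le2^{j/2}(\kappa-1)\cdot\frac{100\cdot2^{j/2}}n.$$

There are at most $2n/2^j$ blocks, so $|U_j-U_{j+1}|\le200(\kappa-1)/n$.

**Coarsest level.** The point $x^{[n]}$ is deterministic, so

$$|U_J|=\Big|\mathbb E\Big\langle\frac1n\sum_i\nabla D_i(x^{[n]}),\,x-x^{[n]}\Big\rangle\Big|\le n^{-1/2}\cdot10\,n^{-1/4}.$$

Adding the three estimates proves the theorem. □

### A.5 Proof of Theorem 5.2

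Use Appendix A.3 with $\delta=\max\{\chi^{-2},10^7n^{-1/2}\}$, which is admissible for $n,\chi\ge C$. We have $\|\nabla\Phi_s(x_0)\|\le4$ and $\|\nabla\Phi_s-\nabla\Phi_{s'}\|=\sqrt2|s-s'|$. Proposition 3.2 with $G=4$ gives

$$|\varphi(s)-\varphi(s')|\le34\sqrt{|s-s'|}.$$

Let $z_i=m_{\sigma_i}$, where the $\sigma_i\in\{\pm1\}$ are i.i.d. with mean $s$ and empirical mean $\bar\sigma$. Put $\Psi(s)=\mathbb E_s\varphi(\bar\sigma)$. Then $|\Psi(s)-\varphi(s)|\le34n^{-1/4}\le\sqrt\delta/80$. Lemma A.1 yields $\Psi(\theta)-\Psi(0)\ge\sqrt\delta/40$. Hence some $s\in(0,\theta)$ has $\Psi'(s)\ge1/(9600\sqrt\delta)$.

The logarithmic derivative of $\prod_i(1+s\sigma_i)$ is $n(\bar\sigma-s)/(1-s^2)$. For this value of $s$, therefore,

$$\operatorname{gen}(x_T)=\mathbb E_s[(\bar\sigma-s)\varphi(\bar\sigma)]=\frac{1-s^2}n\Psi'(s)\ge\frac c{n\sqrt\delta}.$$

Substituting $\delta$ and restoring the scale $r$ completes the proof. □

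## B PROOFS FOR STOCHASTIC PROJECTED PGD

### B.1 Generalities

Fix the data and a constant step size. By (A.1) and (A.2), each update map contracts $|\cdot|$ by the factor $\sqrt{1-h/\chi^2}<1$. Iterating i.i.d. uniform contractions of a compact set gives a chain with a unique stationary law (Diaconis & Freedman, 1999). Coupling with a stationary copy shows that expectations of Lipschitz functions converge, uniformly in the starting point. The same applies to the pair $(x_t,\widetilde x_t)$.

### B.2 Proof of Theorem 4.1

Let $j$ be the replaced index and $\xi_t=\mathbf 1_{\{I_t=j\}}(\nabla f_j-\nabla\widetilde f_j)(\widetilde x_t)$. Conditionally on the past, $\xi_t$ has mean of norm at most $2/n$ and second moment at most $4/n$. Take conditional expectations in (A.3), and use $4\|\Delta_t\|/n\le\frac14\|\Delta_t\|^2+16/n^2$:

$$\mathbb E|\Delta_{t+1}|^2\le\mathbb E|\Delta_t|^2-\alpha_t\Big(\frac14\mathbb E\|\Delta_t\|^2-\frac{16}{n^2}-\frac{12h}n\Big).$$

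Summing bounds the weighted average of $\mathbb E\|\Delta_t\|^2$ by $64/n^2+48h/n$. Jensen's inequality gives the second entry of (4.1).

For the first entry, (A.2) and (A.1) imply, for $v\ne0$,

$$|v-\alpha QHv|\le|v|-\frac{\alpha\|v\|^2}{2|v|}\le|v|-\frac{\alpha\sqrt h}{2\chi}\|v\|.$$

Since $\mathbb E|Q\xi_t|\le2\sqrt h/n$,

$$\mathbb E|\Delta_{t+1}|\le\mathbb E|\Delta_t|-\alpha_t\sqrt h\Big(\frac{\mathbb E\|\Delta_t\|}{2\chi}-\frac2n\Big).$$

Summing gives $4\chi/n$. The claim for $\bar x_T$ follows from the triangle inequality. At constant step size, $\mathbb E\|\Delta_t\|$ converges by Appendix B.1, and its limit equals the limit of its averages. □

### B.3 Proof of Theorem 4.2

We may assume $\chi^2\le nh$. Larger values of $\chi$ are obtained by appending a coordinate constrained to equal zero, with a smaller entry of $Q$.

Let the data be uniform on $[m]$ with $m=2n$, and let $\lambda=h/\chi^2$. For $x=(w,y)\in\mathbb R^m\times\mathbb R^m$, set

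$$f(x,i)=\tfrac12\|x\|^2-w_i-y_i,\qquad Q=\operatorname{diag}(hI,\lambda I),\qquad x_0=0.$$

Let $K$ be the intersection of the unit ball with $K_0=\{x:0\le w_i\le\chi y_i\le h/2\text{ for all }i\}$. Then A 2.1 holds with $\mu=L=1$ and $G=3$.

**The iterates.** In the coordinates $(w_i,\chi y_i)$, projection onto $K_0$ acts on each pair as Euclidean projection onto the triangle with vertices $(0,0)$, $(0,h/2)$ and $(h/2,h/2)$. If item $i$ is not drawn, its pair is multiplied by $(1-h,1-\lambda)$ and stays in the triangle. If it is drawn, the pair before projection lies in $[h,\infty)\times[0,\infty)$, and projects to $(h/2,h/2)$. Thus

$$w_i=\frac h2(1-h)^{a_i},\qquad y_i=\frac h{2\chi}(1-\lambda)^{a_i},$$

where $a_i$ is the number of steps since $i$ was last drawn. Both vanish if $i$ was never drawn. The $a_i$ are distinct, so $\|x\|^2\le h/2$. The ball constraint is therefore inactive, and these are also the iterates on $K$.

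**The lower bounds.** An item of $S$ is drawn with probability at least $1/n$ at each step. Since $n\lambda\ge1$,

$$\lim_t\mathbb E[y_i\mid S]\ge\frac h{2\chi(1+n\lambda)}\ge\frac\chi{4n}.$$

If $\widetilde S$ replaces the only occurrence of $i$, then $\widetilde y_i=0$, which proves the stability bound. If $N_i$ counts the occurrences of $i$ in $S$, then at every iterate

$$\mathcal R-F=\sum_i\Big(\frac{N_i}n-\frac1{2n}\Big)(w_i+y_i)\ge\sum_i\frac{N_i}{2n}\,y_i.$$

Hence $\lim_t\operatorname{gen}(x_t)\ge\chi/(8n)$. Both arguments bound linear functions of the iterate, so they also apply to $\bar x_T$. □

## C PROOF OF THEOREM 5.3

### C.1 The construction

**Parameters.** Let $c_1\in(0,1/2]$ be a small absolute constant, fixed in Lemma C.1. Set $m=2n$ and

$$\delta=c_1\sqrt h,\qquad\eta_0=c_1\delta^2,\qquad R=\frac{\eta_0}{80\delta},\qquad\Lambda=\min\Big\{\frac\kappa2,\frac1R\Big\},\qquad N=\lceil\eta_0^{-3}\rceil,$$

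$$\varepsilon=10^{-4}R^2,\qquad b=\frac\varepsilon{8n},\qquad\lambda=\frac{\varepsilon b}{200nN},\qquad k=N\Big\lceil\frac1{\varepsilon\lambda}\Big\rceil,\qquad\lambda'=\frac1m\Big(\frac{\varepsilon b}{6k}\Big)^2.$$

Then $R$ is a constant multiple of $\sqrt h$, and $R\le\delta/100$, $\Lambda\ge2$ and $\lambda'\le\lambda\le\eta_0\le h$.

**Feasible set.** Write $x=(q,w)$ and $w=(p,u,y)$. Here $q,p$ are scalars, $y\in\mathbb R^m$, and $u$ has one coordinate $u_A$ for each $A\subseteq[m]$. Let $K=[0,1]\times W$, where $W$ is defined by

$$u\ge0,\qquad\sum_Au_A=p,\qquad\sum_{A\ni i}u_A\le R\,\frac{y_i}b,\qquad\sum_{A\not\ni i}u_A\le R\Big(1-\frac{y_i}b\Big)\quad(i\in[m]).$$

These constraints imply $0\le p\le R$ and $0\le y_i\le b$.

**Loss and preconditioner.** The data $z=(i,\sigma)$ are uniform on $[m]\times\{\pm1\}$, and

$$f(x,z)=\|x\|^2+(\delta+\sigma)q+(q-28R)\,p+\frac\Lambda2\sum_{A\not\ni i}u_A^2-y_i+\frac1m\sum_jy_j.$$

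The Hessian has eigenvalues in $\{1,2,3,2+\Lambda\}\subset[1,\kappa]$. On $K$, the gradients in $q,p,u,y$ have norms at most $4,2,2,2$. Hence A 2.1 holds with $\mu=1$ and $G=6$.

Take $Q=\operatorname{diag}(\eta_0,\lambda,\lambda I,\lambda'I)$. Its largest entry is $c_1^3h$. To make it exactly $h$, append a coordinate constrained to equal zero, which we then ignore. Since $K$ is a product, $q$ and $w$ are projected separately.

**What the constraints enforce.** Let $A_S\subseteq[m]$ be the set of items in $S$, and define

$$\operatorname{err}(y)=\|y/b-\mathbf 1_{A_S}\|_1.$$

Every $A\ne A_S$ either contains an item outside $A_S$ or misses an item of $A_S$. Summing the corresponding constraints gives, on $W$,

$$\sum_{A\ne A_S}u_A\le R\operatorname{err}(y),\qquad u_{A_S}\ge p-R\operatorname{err}(y).\tag{C.1}$$

We will show that $\operatorname{err}$ becomes small before the drop, and that $p$ becomes large after it.

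**One-step bounds.** Nonexpansiveness gives $|w_{t+1}-w_t|\le6\sqrt\lambda$. Hence $p$ changes by at most $6\lambda$ per step, and $\|y_{t+1}-y_t\|\le6\sqrt{\lambda'}$. In particular, $\operatorname{err}$ changes by at most $\varepsilon$ in $k$ steps. Let $\mathcal F_t$ be the history up to time $t$, including $S$. For any $\mathcal F_t$-measurable $w^*\in W$, we also have

$$\mathbb E\big[|w_{t+1}-w^*|^2\mid\mathcal F_t\big]\le|w_t-w^*|^2-2\alpha_t\langle\nabla_wF(x_t),w_t-w^*\rangle+36\lambda.\tag{C.2}$$

Let $\bar\sigma$ be the mean of the signs in $S$. Call $S$ *good* if $|\bar\sigma|\le\delta/100$. By Chebyshev's inequality, $S$ fails to be good with probability at most $10^4/(n\delta^2)$. In Appendices C.2 and C.3 we condition on a good $S$.

### C.2 The coordinate $q$ measures the step size

For a process $X_t$ and a window of times, let $\operatorname{Av}[X]$ denote the average of $\mathbb EX_t$ over the window.

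**Lemma C.1.** *Let $c_1$ be small enough. Consider $N$ consecutive steps with $\alpha_t=\alpha\in\{1,\frac12\}$, started from any state. Then*

$$32\alpha R\le\operatorname{Av}[q]\le48\alpha R,\qquad\operatorname{Av}[q^2]\le C\eta_0.$$

*Proof.* Put $\eta=\alpha\eta_0$ and $\zeta_t=2q_t+\delta+\sigma_t+p_t$, where $\sigma_t$ is the sign drawn at step $t$. Then $|\zeta_t|\le4$, and

$$\mathbb E[\zeta_t\mid\mathcal F_t]=2q_t+d_t,\qquad d_t=\delta+\bar\sigma+p_t\in[0.99\delta,\,1.02\delta].$$

Since $q_t-\eta\zeta_t\le(1-2\eta)q_t+\eta\le1$, only the lower constraint acts. Thus $q_{t+1}=(q_t-\eta\zeta_t)_+$, and for some $r_t\in[0,4\eta]$,

$$q_{t+1}=q_t-\eta\zeta_t+r_t,\qquad q_{t+1}^2=(q_t-\eta\zeta_t)^2-r_t^2,$$

$$q_{t+1}^3\le q_t^3-3\eta q_t^2\zeta_t+48\eta^2(q_t+4\eta).$$

The last line is Taylor's inequality for $v\mapsto v_+^3$. Average these three relations. The telescoping terms are $O(1/N)=O(\eta^3)$, with absolute implied constants here and below. We obtain

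$$\operatorname{Av}[r]=\eta\operatorname{Av}[\zeta]+O(\eta^3),\tag{C.3}$$

$$2\operatorname{Av}[qd]+4\operatorname{Av}[q^2]=\eta\operatorname{Av}[\zeta^2]-\operatorname{Av}[r^2]/\eta+O(\eta^2),\tag{C.4}$$

$$\operatorname{Av}[q^2d]\le16\eta\operatorname{Av}[q]+O(\eta^2).\tag{C.5}$$

By (C.4), $\operatorname{Av}[q]=O(\eta/\delta)=O(c_1\delta)$. By (C.5), $\operatorname{Av}[q^2]=O(\eta^2/\delta^2)=O(c_1\eta)$.

Next, $|\zeta_t^2-1|\le10(q_t+\delta)$ gives $\operatorname{Av}[\zeta^2]=1+O(\delta)$. Also, (C.3) gives $\operatorname{Av}[r^2]/\eta\le4\operatorname{Av}[r]=O(\eta\delta)$. Since $\delta\le c_1$, substituting in (C.4) yields $2\operatorname{Av}[qd]=\eta(1+O(c_1))$.

For small $c_1$, the average $\operatorname{Av}[q]$ therefore lies between $0.4\eta/\delta$ and $0.6\eta/\delta$. Finally, $\eta/\delta=80\alpha R$. □

Over such a window, $p$ stays within $6N\lambda$ of its initial value, and $|q-28R|\le1$. Replacing $p$ by that value and applying the lemma gives

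$$\operatorname{Av}[(q-28R)\,p]\ge-6N\lambda\qquad\text{if }\alpha=1,\tag{C.6}$$

$$\operatorname{Av}[(28R-q)(R/2-p)]\ge2R^2-12R\operatorname{Av}[p]-12N\lambda\qquad\text{if }\alpha=\tfrac12.\tag{C.7}$$

For (C.7) we used $4R\le\operatorname{Av}[28R-q]\le12R\le1$.

### C.3 Before and after the drop

**Step 1: the slow coordinates record the dataset.** Let $N_i$ count the occurrences of item $i$ in $S$. Then

$$\partial_{y_i}F=2y_i-\frac{N_i}n+\frac1{2n}.$$

This is at most $-1/(4n)$ for $i\in A_S$, and at least $1/(2n)$ otherwise. With $w^*=(0,0,b\mathbf 1_{A_S})\in W$, it follows that

$$\langle\nabla_wF(x),w-w^*\rangle\ge(q-28R)\,p+\frac b{4n}\operatorname{err}(y).$$

Under the stationary law for $\alpha=1$, the expectation of the left side is at most $18\lambda$, by (C.2). Combined with (C.6), this gives, in stationarity,

$$\mathbb E\operatorname{err}(y)\le\frac{4n(18+6N)\lambda}b\le\frac\varepsilon2.$$

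There are finitely many datasets. By Appendix B.1, there is thus a $T_0$ such that $\mathbb E\operatorname{err}(y_T)\le\varepsilon$ for all $T\ge T_0$, all $x_0$ and all good $S$.

From now on, $\operatorname{Av}$ refers to the window $\{T,\dots,T+k-1\}$, which is a union of windows of length $N$. By the one-step bounds, $\operatorname{Av}[\operatorname{err}]\le2\varepsilon$.

**Step 2: the drop pushes $p$ outward.** Condition on $\mathcal F_T$, on the event $\operatorname{err}(y_T)\le1/2$. This event has probability at least $1-2\varepsilon$. Let $w^*$ have $p^*=u^*_{A_S}=R/2$, all other $u_A^*=0$, and $y^*=y_T$. Then $w^*\in W$ and $|w_T-w^*|^2\le1/\lambda$.

Sum (C.2) with $\alpha_t=\frac12$ and use convexity in $w$:

$$\operatorname{Av}[F(q,w)-F(q,w^*)]\le\frac1{\lambda k}+36\lambda\le2\varepsilon.$$

The $\Lambda$-term of $F$ is nonnegative. It vanishes at $w^*$, because every training item belongs to $A_S$. The terms involving $y$ sum to a value in $[-b,2b]$. Therefore

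$$F(q,w)-F(q,w^*)\ge(28R-q)(R/2-p)-R^2/2-3b.$$

With (C.7), these inequalities give

$$\tfrac32R^2-12R\operatorname{Av}[p]\le2\varepsilon+3b+12N\lambda\le4\varepsilon,$$

so $\operatorname{Av}[p]\ge R/9$. Removing the conditioning on $\mathcal F_T$ and applying (C.1), we find

$$\operatorname{Av}[u_{A_S}]\ge(1-2\varepsilon)R/9-2\varepsilon R\ge R/10.\tag{C.8}$$

### C.4 Generalization gap, training error and excess risk

**Generalization gap.** A fresh item lies outside $A_S$ with probability at least $1/2$, whereas no training item does. By (C.1), $\sum_{A\ne A_S}u_A^2\le R^2\operatorname{err}(y)$. Hence, on $K$,

$$\mathcal R(x)-F(x)\ge\frac\Lambda4u_{A_S}^2-\frac\Lambda2R^2\operatorname{err}(y)-|\bar\sigma|-b.$$

For good $S$, (C.8) and Jensen's inequality give $\operatorname{Av}[\mathcal R-F]\ge\Lambda R^2/500-|\bar\sigma|$. For every $S$, we have $\mathcal R-F\ge-\Lambda R^2-|\bar\sigma|$. Taking expectations over $S$,

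$$\operatorname{gen}(x_\tau)\ge\Lambda R^2\Big(\frac1{500}-\frac{2\cdot10^4}{n\delta^2}\Big)-\frac1{\sqrt n}.$$

For $n\ge C/h^2$, this is at least $\Lambda R^2/1000\ge c\min\{\kappa h,\sqrt h\}$.

**Training error.** For good $S$ and $x\in K$,

$$-28R^2-b\le F(x)\le q^2+2\delta q+2R^2+R\operatorname{err}(y)+2b.$$

Lemma C.1 and Step 1 then give $\operatorname{Av}[F-\min_KF]\le Ch$. The remaining datasets have probability at most $h$ when $n\ge C/h^2$, and satisfy $F-\min_KF\le G^2/2=18$. This proves (5.1).

**Excess risk.** The empirical minimizer $x_\star$ is $2G/(\mu n)$-stable by strong convexity. Hence $\min_K\mathcal R\le\mathbb E\mathcal R(x_\star)\le\mathbb EF(x_\star)+2G^2/(\mu n)$, and

$$\mathbb E\mathcal R(x_\tau)-\min_K\mathcal R\ge\operatorname{gen}(x_\tau)-\frac{2G^2}{\mu n}.$$

The last term is absorbed for $n\ge C/h^2$. □

### C.5 The gap in Theorem 5.3 has the largest possible order

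Take $\mu=G=1$ and $n\ge1/h$. Let $x\in K$ be any estimator with $\mathbb E[F(x)-\min_KF]=O(h)$. Let $x_{\rm opt}$ minimize $\mathcal R$ on $K$, and put $D=\mathcal R-F$.

The optimality conditions for $x_\star$ and $x_{\rm opt}$ give $\|x_\star-x_{\rm opt}\|\le\|\nabla D(x_{\rm opt})\|$. The right side has second moment at most $1/n$. Strong convexity gives $\mathbb E\|x-x_\star\|^2=O(h)$, and so $\mathbb E\|x-x_{\rm opt}\|^2=O(h)$.

Now $\mathbb ED(x_{\rm opt})=0$. Since $D$ is $2$-Lipschitz, $\operatorname{gen}(x)=O(\sqrt h)$. Since $\nabla D$ is $\kappa$-Lipschitz, a Taylor expansion at $x_{\rm opt}$ also gives $\operatorname{gen}(x)=O(\sqrt{h/n}+\kappa h)=O(\kappa h)$. □
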